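# Minimax-Optimal Randomized Least Squares Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization can explore by adding Gaussian noise to a least-squares critic. In episodic linear kernel MDPs with feature dimension $d$, horizon $H$ and $T$ steps, the known worst-case regret of this approach is $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$. We present Proximal RLSPO and prove that it achieves frequentist regret $\widetilde{\mathcal O}(dH\sqrt T)$, with no additive term, for any finite action set $\mathcal A$ and adaptively chosen initial states. This is minimax optimal up to logarithmic factors for every number of episodes. With i.i.d. initial states, one policy update per episode suffices, at an additive cost of order $H^2\log|\mathcal A|$. Both results follow from an instance-dependent bound that counts variance only after the agent first departs from an optimal policy. That bound also gives regret $\widetilde{\mathcal O}(d^2H^3/\Delta)$, with the same additive cost, when the optimal action has margin $\Delta$ along optimal trajectories.

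## 1. Introduction

Policy optimization (PO) methods maintain a stochastic policy and move it gradually towards actions that a critic rates highly. Most regret guarantees for them rely on adding an upper confidence bound (UCB) bonus to the critic (Cai et al., 2020; He et al., 2022).

Ishfaq et al. (2021) replaced the bonus by the largest of several Gaussian perturbations, in the spirit of Thompson Sampling (TS). Their algorithm, Randomized Least Squares Policy Optimization (RLSPO), has the regret bound $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ in linear kernel MDPs. The lower bound is $\Omega(dH\sqrt T)$ (Zhou et al., 2021). A factor $\sqrt H$ is lost by ignoring the variance of the regression targets. A factor $\sqrt d$ is lost by allowing the policy to select the directions in which the noise is largest, and Ishfaq et al. regard this second loss as unavoidable.

We remove both losses. A policy can seek out large values of fresh noise only by moving far from its predecessor in Kullback–Leibler (KL) divergence. A proximal update puts exactly this divergence into the regret with a negative sign, and the two effects cancel.

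Our contributions are the following.

- We prove a frequentist $\widetilde{\mathcal O}(dH\sqrt T)$ regret bound for randomized PO, an improvement by a factor $\sqrt{dH}$. To our knowledge it is the first minimax-optimal frequentist bound for randomized exploration in linear kernel MDPs.
- The bound holds for all $d$, $H$ and $T$. The best earlier PO bound, which uses UCB bonuses, reaches this rate under the conditions $d\ge\max\{H,\log|\mathcal A|\}$ and $T\ge d^3H^3$ (He et al., 2022).
- We prove a variance-dependent bound in which the steps before the first departure from an optimal policy contribute nothing. It yields polylogarithmic regret under deterministic transitions or a positive margin, with no retuning.
- We handle adversarial initial states, under which RLSPO can have linear regret (Appendix C).

## 2. Background

We write $\|x\|_A=\sqrt{x^\top Ax}$ and let $[x]_{[a,b]}$ be the projection of $x$ onto $[a,b]$. The standard Gaussian distribution function is $\Phi$. The letter $C$ denotes an absolute constant that may change from line to line. The notation $\widetilde{\mathcal O}$ hides logarithms of $T$ and $1/\delta$, but never $\log|\mathcal A|$.

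The agent plays $K$ episodes of an MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with $2\le|\mathcal A|<\infty$, and $T=KH$. Rewards $r_h(s,a)\in[0,1]$ are deterministic and are observed only at visited pairs.

At the start of episode $k$, the environment commits to a distribution $\nu_k$. This may depend on the whole past, including the agent's earlier random draws. The state $s_1^k\sim\nu_k$ is drawn independently of the agent's new draws. Point masses $\nu_k$ model an adaptive adversary. If the agent plays $\pi^k$ in episode $k$, then
$$\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).$$
We fix one deterministic optimal policy $\pi^*$. Appendix A recalls the remaining standard notation.

### 2.1. Linear Function Approximation in RL

**Assumption 2.1 (Linear kernel MDP).** There are known maps $\psi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^{d_1}$ and $\varphi:\mathcal S\times\mathcal A\to\mathbb R^{d_2}$, and unknown vectors with $\|\mu_h\|_2\le\sqrt{d_1}$ and $\|w_h\|_2\le\sqrt{d_2}$, such that
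$$\mathbb P_h(s'\mid s,a)=\langle\psi(s,a,s'),\mu_h\rangle,\qquad r_h(s,a)=\langle\varphi(s,a),w_h\rangle .$$
Moreover, $\|\varphi(s,a)\|_2\le\sqrt{d_2}$, and $\|\int\psi(s,a,s')V(s')\,ds'\|_2\le\sqrt{d_1}$ for every $V:\mathcal S\to[0,1]$. We set $d=\max\{d_1,d_2\}$.

This is the model of Ishfaq et al. (2021), also called a linear mixture MDP. They do not list a bound on $\varphi$, but their elliptical potential step uses one. As in their work, the agent is assumed able to evaluate the integrals above.

## 3. Algorithm

*In the algorithm, the lemmas and the proofs of the upper bounds, rewards and values are divided by $H$.* Thus $r_h\in[0,1/H]$ and all values lie in $[0,1]$. For $V:\mathcal S\to[0,1]$, let
$$\psi_V(s,a)=\int\psi(s,a,s')V(s')\,ds',\qquad \phi_V=(\varphi/H,\ \psi_V),\qquad\theta_h=(w_h,\mu_h).$$
Then $\langle\phi_V,\theta_h\rangle=r_h+\mathbb P_hV$ and $\langle\psi_V,\mu_h\rangle=\mathbb P_hV$. For $\delta\in(0,1]$, the parameters are
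$$\iota=\log(16T/\delta),\qquad\beta=5\sqrt{d\iota},\qquad M=\lceil6\log(2T)\rceil .$$

> **Algorithm 1** Proximal RLSPO
>
> For episode $k=1,\dots,K$:
> 1. Compute $\widehat\theta_h^k,\Sigma_h^k,\widehat\mu_h^k,\Lambda_h^k$ for all $h$ by (3.4).
> 2. Perform the sweeps (3.1)–(3.2) prescribed by the schedule, and form the pool $\mathcal P_k$.
> 3. Pick a sweep uniformly from $\mathcal P_k$. Call its output policy $\pi^k$ and its value functions $V^k_h$.
> 4. Run $\pi^k$ from $s_1^k$ and record $(s_h^k,a_h^k,r_h^k,s_{h+1}^k)_{h\le H}$.
> 5. Compute the regression weights $\sigma_h^k$ by (3.3).

**Exploration with Gaussian Noise.** A *sweep* in episode $k$ maps a policy $\pi^-$ to a policy $\pi$. It starts from $V_{H+1}=0$ and visits $h=H,\dots,1$. At stage $h$ it draws fresh independent vectors $\xi_h^1,\dots,\xi_h^M\sim\mathcal N(0,\beta^2(\Sigma_h^k)^{-1})$ and sets
$$Q_h(s,a)=\Big[\max_{j\le M}\big\langle\phi_{V_{h+1}}(s,a),\ \widehat\theta_h^k+\xi_h^j\big\rangle\Big]_{[0,\,(H-h+1)/H]} .\tag{3.1}$$
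This is the optimistic sampling rule of RLSPO, except that $M$ no longer grows with $d$.

**Policy Improvement Step.** Before moving to stage $h-1$, the sweep sets
$$V_h(s)=\log\sum_a\pi_h^-(a\mid s)\,e^{Q_h(s,a)},\qquad\pi_h(a\mid s)=\pi_h^-(a\mid s)\,e^{Q_h(s,a)-V_h(s)} .\tag{3.2}$$
In the original units this is an exponentiated gradient step of size $1/H$. It changes each action probability by a factor of at most $e$. Note that $V_h$ and $r_h+\mathbb P_hV_{h+1}$ both take values in $[0,(H-h+1)/H]$.

**Policy Evaluation Step.** After episode $k$, define for each $h$
$$x_h^k=\phi_{V^k_{h+1}}(s_h^k,a_h^k),\qquad m_h^k=\big[\langle x_h^k,\widehat\theta_h^k\rangle\big]_{[0,1]},$$
$$U_h^k(\cdot)=\big(r_h^k+V_{h+1}^k(\cdot)-m_h^k\big)^2,\qquad z_h^k=\psi_{U_h^k}(s_h^k,a_h^k).$$
The weight is given by
$$(\sigma_h^k)^2=\big[\langle z_h^k,\widehat\mu_h^k\rangle\big]_{[0,1]}+\beta W_h^k+\frac1K,\qquad W_h^k=\max\big\{\|x_h^k\|_{(\Sigma_h^k)^{-1}},\|z_h^k\|_{(\Lambda_h^k)^{-1}}\big\}.\tag{3.3}$$
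The estimates come from two weighted ridge regressions:
$$\begin{aligned}
\Sigma_h^k&=I+\sum_{i<k}\frac{x_h^i(x_h^i)^\top}{(\sigma_h^i)^2},&\qquad\widehat\theta_h^k&=(\Sigma_h^k)^{-1}\sum_{i<k}\frac{x_h^i\,\big(r_h^i+V_{h+1}^i(s_{h+1}^i)\big)}{(\sigma_h^i)^2},\\
\Lambda_h^k&=I+\sum_{i<k}\frac{z_h^i(z_h^i)^\top}{(\sigma_h^i)^2},&\widehat\mu_h^k&=(\Lambda_h^k)^{-1}\sum_{i<k}\frac{z_h^i\,U_h^i(s_{h+1}^i)}{(\sigma_h^i)^2}.
\end{aligned}\tag{3.4}$$
The conditional mean of $U_h^k(s_{h+1}^k)$ bounds the variance of both targets, so one weight serves both regressions. Elliptical norms enter only through these weights. No bonus is added to $Q_h$.

**Schedules.** We analyze three ways to arrange the sweeps.

- **(I) Incremental.** Each episode performs one sweep, starting from the output of the previous sweep. The first sweep starts from the uniform policy. The pool contains only the new sweep.
- **(II) Lazy restart.** An epoch begins at $k=1$, and again whenever $\det\Sigma_h^k>2\det\Sigma_h^{k_0}$ for some $h$, where $k_0$ is the first episode of the current epoch. Each episode performs one sweep. It starts from the uniform policy if a new epoch has just begun, and from the output of the previous sweep otherwise. The pool contains all sweeps of the current epoch.
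- **(III) Full restart.** Each episode performs a chain of $N=\lceil K\log|\mathcal A|\rceil$ sweeps, starting from the uniform policy. The pool consists of these $N$ sweeps.

## 4. Main Result

The theorem, corollary and remarks below use the original reward scale. Let $\chi_h^k=1$ if $a_i^k\ne\pi_i^*(s_i^k)$ for some $i\le h$, and $\chi_h^k=0$ otherwise. The *variance after departure* at stage $h$ is
$$\mathcal V_h=\sum_{k=1}^K\chi_h^k\,\operatorname{Var}_{s'\sim\mathbb P_h(\cdot\mid s_h^k,a_h^k)}\big[V_{h+1}^*(s')\big].$$
We also set
$$\gamma=\beta\big(1+\sqrt{2\log(2M)}\big),\qquad\Gamma=\sqrt2\,\beta\gamma=\mathcal O\big(d\,\iota\sqrt{\log\iota}\big)=\widetilde{\mathcal O}(d).$$

**Theorem 4.1.** Let Assumption 2.1 hold, and take the schedule, the initial states and $\mathcal E$ from any row of this table.

| Schedule | Sweeps per episode | Initial states | $\mathcal E$ |
|---|---|---|---|
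| (I) | $1$ | i.i.d. from an unknown distribution | $H^2\log\lvert\mathcal A\rvert$ |
| (II) | $1$ | chosen adaptively from a fixed, unknown finite set $\mathcal S_1$ | $dH^2\iota^2\,(H\log\lvert\mathcal A\rvert+\log\lvert\mathcal S_1\rvert+\iota)$ |
| (III) | $N$ | unrestricted | $0$ |

With probability at least $1-\delta$, Algorithm 1 satisfies both
$$\mathrm{Regret}(T)\le C\Big(\Gamma\sum_{h=1}^H\sqrt{\mathcal V_h}+\Gamma^2H^2+\mathcal E\Big)\tag{4.1}$$
and
$$\mathrm{Regret}(T)\le C\big(\Gamma H\sqrt T+\mathcal E\big)=\widetilde{\mathcal O}\big(dH\sqrt T\big)+C\mathcal E.\tag{4.2}$$

In row (II), each $\nu_k$ is a point mass in $\mathcal S_1$. This row covers every sequence of initial states fixed in advance, on any state space, since then $|\mathcal S_1|\le K$.

For $\Delta>0$, let $p_k(\Delta)$ be the probability that a trajectory of $\pi^*$ started from $\nu_k$ has a stage $h$ at which $V_h^*(s_h)-Q_h^*(s_h,a)<\Delta$ for some $a\ne\pi_h^*(s_h)$.

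**Corollary 4.2.** In the setting of Theorem 4.1, with probability at least $1-\delta$, simultaneously for all $\Delta\in(0,H]$,
$$\mathrm{Regret}(T)\le C\bigg(\frac{\Gamma^2H^3}{\Delta}+\Gamma H^{3/2}\Big(\sum_{k=1}^Kp_k(\Delta)\Big)^{1/2}+\mathcal E\bigg).$$

**Remark 4.3 (Optimality).** Let $d\ge4$, $H\ge3$ and $K_0=\lceil(d-1)^2H/2\rceil$. Zhou et al. (2021) prove that for $K\ge K_0$, every algorithm has expected regret $\Omega(dH\sqrt T)$ on some linear kernel MDP with a fixed initial state and $2^{d-1}$ actions. Their instances satisfy Assumption 2.1 with $d_2=1$. For $K<K_0$, repeating a $K$-episode algorithm $\lceil K_0/K\rceil$ times and applying their bound at $K_0$ gives the lower bound $\Omega(T)$.

Since regret never exceeds $T$, schedule (III) attains the minimax rate $\min\{T,dH\sqrt T\}$ for every $K$, up to logarithmic factors. Schedule (I) has regret $\widetilde{\mathcal O}\big(H\sqrt{(d^2+\log|\mathcal A|)T}\big)$, because $\min\{T,H^2\log|\mathcal A|\}\le H\sqrt{T\log|\mathcal A|}$. It is therefore also optimal for every $K$ when $\log|\mathcal A|\le d^2$.

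**Remark 4.4 (Easy instances).** Apart from $\mathcal E$, the regret is $\widetilde{\mathcal O}(d^2H^2)$ under deterministic transitions, and $\widetilde{\mathcal O}(d^2H^3/\Delta)$ if all $p_k(\Delta)$ vanish. If $p_k(\Delta)\le c\Delta^a$ for all $k$ and $\Delta$, then choosing $\Delta=K^{-1/(2+a)}$ gives growth $\widetilde{\mathcal O}(K^{1/(2+a)})$ in $K$.

**Remark 4.5 (The $\sqrt d$ gap).** Ishfaq et al. (2021, Remark 4.2) attribute their extra $\sqrt d$ to the negative result of Hamidi & Bayati (2020). That result concerns linear TS, which acts greedily on its sample. Our noise is still inflated by $\beta=\widetilde{\mathcal O}(\sqrt d)$. What disappears is the further $\sqrt d$ paid for maximizing over the noise.

### 4.1. Proof and key lemmas

We return to rescaled units. The lemmas are proved in Appendices E and F.

**Definition 4.6 (Good events).** Let $\mathcal G_h^k$ be the event that $\|\widehat\theta_h^k-\theta_h\|_{\Sigma_h^k}\le\beta$ and $\|\widehat\mu_h^k-\mu_h\|_{\Lambda_h^k}\le\beta$. Put $\mathcal G^k=\bigcap_{h\le H}\mathcal G_h^k$ and $\mathcal G=\bigcap_{k\le K}\mathcal G^k$.

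**Lemma 4.7 (Good event probability).** The event $\mathcal G$ has probability at least $1-\delta/8$.

These events place no restriction on the norm of the injected noise.

Now consider one sweep $(\pi^-,\pi,Q,V)$ made in episode $k$. Define its prediction error and its width by
$$l_h=Q_h-r_h-\mathbb P_hV_{h+1},\qquad b_h=\min\big\{1,\ \gamma\|\phi_{V_{h+1}}\|_{(\Sigma_h^k)^{-1}}\big\}.$$
Along a trajectory, let $\chi_h$ indicate that $a_i\ne\pi_i^*(s_i)$ for some $i\le h$, and put $\chi_0=0$. Given an initial distribution $\nu$, write $\mathbb E_{\pi'}$ for the expectation over a trajectory of a policy $\pi'$, with the sweep held fixed. Stage-$h$ functions are evaluated at $(s_h,a_h)$. Define
$$\rho=\mathbb E_{s\sim\nu}\big[V_1^*(s)-V_1^\pi(s)\big],\qquad\kappa=\mathbb E_\pi\sum_h\log\frac{\pi_h}{\pi_h^-},\qquad\Psi(\pi')=\mathbb E_{\pi^*}\sum_h\log\frac1{\pi_h'},$$
$$L=\mathbb E_\pi\sum_h\chi_h|l_h|,\qquad B=\mathbb E_\pi\sum_h\chi_hb_h,\qquad F=\mathbb E_{\pi^*}\sum_h(-l_h)_+ .$$
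All six quantities are nonnegative. In particular, $\kappa$ is the KL divergence between the trajectory laws of $\pi$ and $\pi^-$.

**Lemma 4.8 (Regret decomposition).** For every sweep and every $\nu$,
$$\rho\le\Psi(\pi^-)-\Psi(\pi)+L-\kappa+F .$$

The difficulty is that $L$ evaluates the noise along a policy built from that same noise. The next lemma shows that this dependence costs only $\kappa/2$.

**Lemma 4.9 (Decoupling).** Let $\mathcal H$ be the history before the sweep, and let $\nu$ be determined by $\mathcal H$. On $\mathcal G^k$,
$$\mathbb E\big[e^{2L-7B-\kappa}\mid\mathcal H\big]\le1,\qquad\mathbb E\big[e^F\mid\mathcal H\big]\le e^{1/K}.$$

Thus $L$ can be replaced by a constant multiple of $B$, and half of the term $-\kappa$ remains. We use that half to pay for replacing the variance of $V^k$ by the variance of $V^*$ when we sum the widths.

## 5. Conclusion and future work

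Gaussian perturbation combined with proximal policy updates is minimax optimal in linear kernel MDPs up to logarithmic factors, and it adapts to variance and margins. Our bound for adaptively chosen initial states from an infinite set uses many sweeps per episode, and we do not know whether one sweep suffices there. Corollary 4.2 gives polylogarithmic regret only when there are no ties along optimal trajectories. Allowing such ties is a second open question.

## A. Background in Episodic Reinforcement Learning

For a function $f$ on $\mathcal S$, let $\mathbb P_hf(s,a)$ and $\mathbb V_hf(s,a)$ be the mean and variance of $f(s')$ under $s'\sim\mathbb P_h(\cdot\mid s,a)$. The values of a policy satisfy $V^\pi_{H+1}=0$ and
$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\qquad V_h^\pi(s)=\sum_a\pi_h(a\mid s)Q_h^\pi(s,a).$$
Those of $\pi^*$ are written $Q_h^*$ and $V_h^*$. With $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$, telescoping $V^*$ along a trajectory gives
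$$\mathbb E_{s\sim\nu}\big[V_1^*(s)-V_1^\pi(s)\big]=\mathbb E_\pi\sum_h\mathrm{gap}_h .\tag{A.1}$$

## B. Related Work

**Exploration in policy optimization.** OPPO (Cai et al., 2020) and POWERS (He et al., 2022) use UCB bonuses. Both allow adversarial rewards that are revealed in full after each episode, which we do not treat. The update (3.2) goes back to Rawlik et al. (2012) and Azar et al. (2012). Moulin & Neu (2023) combine it with bonuses in discounted linear mixture MDPs. Li & Tsuchiya (2026) use it, together with a telescoping potential like $\Psi$, for adversarial losses. The new step here is to use its KL term to cancel the bias caused by exploration noise.

**Randomized exploration.** In linear bandits, the extra $\sqrt d$ has been avoided by randomizing a scalar bonus (Vaswani et al., 2020), by tilting the posterior (Zhang, 2022), and through the geometry of the action set (Abeille et al., 2025). The preprint arXiv:2612.40460 avoids it with efficient sampling for fixed action sets. Tilted posteriors give $\widetilde{\mathcal O}(dH^{3/2}\sqrt T)$ in linear MDPs, a different model (Ishfaq et al., 2024). Goo & Hong (2026) obtain the optimal leading term for posterior sampling in linear mixture MDPs, for Bayesian regret. Bounding selection bias by a divergence, as in Lemma 4.9, is familiar from PAC-Bayes theory and adaptive data analysis (Russo & Zou, 2016).

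**Regret minimization in the linear setting.** Variance weighting for this model is due to Zhou et al. (2021), and including the uncertainty in the weight is due to Zhou & Gu (2022). The latter use a hierarchy of moments, where we use one centered second moment. For time-homogeneous models with total reward at most one, Zhao et al. (2023) obtain $\widetilde{\mathcal O}(d\sqrt{\mathrm{Var}^*_K}+d^2)$. Their variance includes the steps on which the agent follows an optimal policy. Lemma F.2 adapts the total variance argument of Azar et al. (2017), which Goo & Hong (2026) also apply to value differences.

**Gap-dependent bounds.** Localizing regret at the first mistake appears in Dann et al. (2021). Zhang et al. (2026) use it to prove $\widetilde{\mathcal O}(d^2H^3/\Delta+d^6H^5)$ for value iteration in linear MDPs. For linear kernel MDPs, He et al. (2021) prove $\widetilde{\mathcal O}(d^2H^5/\Delta)$. These two results allow ties but require every positive gap, at every state, to be at least $\Delta$. The condition $p_k(\Delta)=0$ excludes ties but concerns only the states visited by $\pi^*$, so neither condition implies the other.

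| Algorithm | Frequentist regret | Policy based | Exploration |
|---|---|---|---|
| RLSPO (Ishfaq et al., 2021) | $\sqrt{(d^3+\log\lvert\mathcal A\rvert)H^3T}$ | Yes | TS |
| OPPO (Cai et al., 2020) | $\sqrt{(d^2+\log\lvert\mathcal A\rvert)H^3T}$ | Yes | UCB |
| POWERS (He et al., 2022) | $dH\sqrt T+\sqrt{(d+\log\lvert\mathcal A\rvert)H^3T}+d^2H^3+(dH)^{5/2}$ | Yes | UCB |
| UCRL-VTR+ (Zhou et al., 2021) | $dH\sqrt T+\sqrt{dH^3T}+d^2H^3+d^3H^2$ | No | UCB |
| **Algorithm 1, schedule (I)** | $dH\sqrt T+H^2\log\lvert\mathcal A\rvert$ | Yes | TS |
| **Algorithm 1, schedule (III)** | $dH\sqrt T$ | Yes | TS |

Table 1: Regret in time-inhomogeneous linear kernel MDPs, up to logarithmic factors.

## C. RLSPO with Changing Initial States

Ishfaq et al. (2021) let an adversary choose $s_1^k$. However, the telescoping step in their Lemma F.2 needs the initial distribution to stay fixed. The following example shows that some restriction is needed, and it motivates our restarts.

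**Proposition C.1.** There are an instance with $H=1$ and $d=|\mathcal A|=2$, and initial states fixed in advance, on which RLSPO has regret at least $K/400$ with probability tending to one as $K\to\infty$ through multiples of 20.

*Proof.* Take states $u,v$ and actions $1,2$, with every transition leading to $u$, so that $d_1=1$. Let
$$\varphi(u,1)=\varphi(u,2)=\varphi(v,1)=e_1,\qquad\varphi(v,2)=e_2,\qquad w=(1/10,0).$$
The first $K/2$ episodes start at $u$ and the rest start at $v$.

RLSPO plays $\pi^k\propto\exp(\alpha\sum_{i<k}Q^i)$ with $\alpha>0$. For $k\le K/2$ its data are deterministic, and its critic is
$$Q^k=\Big[\max_{j\le M_0}\langle\varphi,\widehat w^k+\epsilon^{k,j}\rangle\Big]_{[0,1]},\qquad\widehat w^k=\Big(\frac{k-1}{10k},0\Big),\qquad\epsilon^{k,j}\sim\mathcal N\big(0,\operatorname{diag}(2/k,2)\big),$$
where its sample count $M_0$ does not depend on $K$. The variables $D_k=Q^k(v,2)-Q^k(v,1)\in[-1,1]$, $k\le K/2$, are therefore independent. By (G.1),
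$$\mathbb ED_k\ge1-\Phi(1/\sqrt2)-0.1-2\sqrt{\log(2M_0)/k}\ge0.13-2\sqrt{\log(2M_0)/k}.$$
By Hoeffding's inequality, $\sum_{k\le K/2}D_k\ge K/20$ with probability tending to one. Since $D_k\ge-1$ for every $k$, we then have $\pi^k(2\mid v)\ge1/2$ during the next $K/20$ episodes. Each of these episodes costs at least $1/20$. □

## D. Definitions

**Histories.** Let $\mathcal F^k$ be the history at the start of episode $k$, including $\nu_k$. The estimates (3.4) and the event $\mathcal G^k$ are $\mathcal F^k$-measurable. The sweeps do not use $s_1^k$, so we may regard it as drawn after them. Let $\mathcal F^k_+$ be the history after the sweeps of episode $k$, before the pool member and $s_1^k$ are drawn.

**Pool sums.** For a quantity $X$ that depends on a sweep $\omega$ and an initial distribution, such as $\rho$, $L$, $B$ or $\kappa$, write
$$\overline X=\sum_{k=1}^K\frac1{|\mathcal P_k|}\sum_{\omega\in\mathcal P_k}X(\omega,\nu_k).$$

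**Realized sums.** Let $b_h^k$ be the width of the sweep played in episode $k$, evaluated at $(s_h^k,a_h^k)$. Put
$$\widehat B=\sum_{k,h}\chi_h^kb_h^k,\qquad\widehat Y=\sum_{k,h}\chi_h^k\,\mathbb V_h\big(V_{h+1}^k-V_{h+1}^*\big)(s_h^k,a_h^k).$$
We use $2\le\iota\le\beta^2\le\Gamma$ without further comment.

## E. Concentration Bounds

We have $\|x_h^k\|_2^2\le d_1+d_2$, $\|z_h^k\|_2^2\le d_1$ and $(\sigma_h^k)^{-2}\le K$. The inequality between the arithmetic and geometric means of the eigenvalues gives, for all $k\le K+1$,
$$\max\{\log\det\Sigma_h^k,\ \log\det\Lambda_h^k\}\le2d\log(1+K^2)\le4d\iota .\tag{E.1}$$

**Lemma E.1 (Weights).** Let $v_h^k=\mathbb V_hV_{h+1}^k(s_h^k,a_h^k)$. On $\mathcal G_h^k$,
$$\max\big\{v_h^k,\ \mathbb V_hU_h^k(s_h^k,a_h^k),\ \beta W_h^k\big\}\le(\sigma_h^k)^2\le v_h^k+\frac1K+3\beta W_h^k .$$

*Proof.* Drop the indices. Since $U$ takes values in $[0,1]$, we have $\mathbb VU\le\mathbb PU$. Also,
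$$\mathbb PU=v+(r+\mathbb PV-m)^2\ge v .$$
Projection onto $[0,1]$ cannot increase the distance to a point of $[0,1]$. Cauchy–Schwarz and $\mathcal G_h^k$ therefore give
$$\big|[\langle z,\widehat\mu\rangle]_{[0,1]}-\mathbb PU\big|\le\beta W,\qquad|r+\mathbb PV-m|\le\min\{1,\beta W\}.$$
Hence $\mathbb PU\le\sigma^2\le\mathbb PU+2\beta W+1/K$ and $\mathbb PU\le v+\beta W$. The bound $\sigma^2\ge\beta W$ is immediate from (3.3). □

### E.1. Proof of Lemma 4.7

We track the squared estimation error one observation at a time, as in Dani et al. (2008). Fix $h$ and omit it from the estimates. Let $\mathcal H_k$ be the history up to and including $a_h^k$. Define
$$S_k=\Sigma^k(\widehat\theta^k-\theta),\qquad Z_k=\|S_k\|^2_{(\Sigma^k)^{-1}}=\|\widehat\theta^k-\theta\|_{\Sigma^k}^2 .$$
For a given $k$, put
$$u=\frac{x^k}{\sigma^k},\qquad\varepsilon=\frac{V^k_{h+1}(s^k_{h+1})-\mathbb P_hV^k_{h+1}(s_h^k,a_h^k)}{\sigma^k},\qquad q=\|u\|^2_{(\Sigma^k)^{-1}},\qquad t=u^\top(\Sigma^k)^{-1}S_k .$$
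Here $u,q,t$ are $\mathcal H_k$-measurable and $\mathbb E[\varepsilon\mid\mathcal H_k]=0$. We have $S_{k+1}=S_k+u\varepsilon$ and $\Sigma^{k+1}=\Sigma^k+uu^\top$. So $\det\Sigma^{k+1}=(1+q)\det\Sigma^k$, and the Sherman–Morrison formula gives
$$Z_{k+1}-Z_k=\eta-\frac{t^2}{1+q},\qquad\text{where }\ \eta=\frac{2t\varepsilon+q\varepsilon^2}{1+q}.$$

Suppose $\mathcal G_h^k$ holds. Then $|t|\le\beta\sqrt q$. By Lemma E.1,
$$\mathbb E[\varepsilon^2\mid\mathcal H_k]\le1,\qquad\sqrt q\,|\varepsilon|\le W^k/(\sigma^k)^2\le1/\beta .$$
Thus $|t\varepsilon|\le1$ and $q\varepsilon^2\le1$. It follows that
$$|\eta|\le3,\qquad\mathbb E[\eta\mid\mathcal H_k]\le\frac q{1+q},\qquad\mathbb E[\eta^2\mid\mathcal H_k]\le\frac{8t^2+2q}{1+q}.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E[e^{\eta/8}\mid\mathcal H_k]\le\exp\big(\frac{t^2+2q}{8(1+q)}\big)$. Therefore
$$\mathbb E\big[e^{(Z_{k+1}-Z_k)/8}\mid\mathcal H_k\big]\le\exp\Big(\frac q{4(1+q)}\Big)\le(1+q)^{1/4}.$$

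Let $\tau$ be the first $k\le K$ at which $\mathcal G_h^k$ fails, and let $\tau=K$ if there is none. The process $e^{Z_k/8}(\det\Sigma^k)^{-1/4}$, stopped at $\tau$, is a supermartingale. Its initial value is $e^{\|\theta\|_2^2/8}\le e^{d/4}$. By Markov's inequality and (E.1), with probability at least $1-e^{-\iota}$,
$$Z_\tau\le2d+8\iota+8d\iota<\beta^2 .$$

The same argument, with the same $\tau$, applies to the second regression, because Lemma E.1 also bounds the variance of its target. When both conclusions hold, $\mathcal G_h^\tau$ holds, so there was no failure at stage $h$. A union bound over the $2H$ regressions gives failure probability at most $2He^{-\iota}\le\delta/8$. □

### E.2. Proof of Lemma 4.9

Condition on $\mathcal H$ throughout, and assume $\mathcal G^k$.

**One state-action pair.** Fix $(s,a)$, and let $\mathbb E_h$ denote expectation given the noise of the stages after $h$. That noise determines $V_{h+1}$, $b_h$ and $\phi=\phi_{V_{h+1}}(s,a)$. Put $c=\beta\|\phi\|_{(\Sigma_h^k)^{-1}}$. Before projection, the error in (3.1) is
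$$\langle\phi,\widehat\theta_h^k-\theta_h\rangle+c\max_{j\le M}g_j,$$
where the $g_j$ are independent standard Gaussians and the first term has absolute value at most $c$.

The target $r_h+\mathbb P_hV_{h+1}$ lies in the projection interval. Projection therefore does not increase the absolute error, and it keeps a nonnegative error nonnegative. By (G.1),
$$|l_h(s,a)|\le1,\qquad\mathbb E_h|l_h(s,a)|\le b_h(s,a),\qquad\mathbb E_h\mathbf 1\{l_h(s,a)<0\}\le\frac1{2T}.\tag{E.2}$$

**One trajectory.** Fix a trajectory $\zeta=(s_1,a_1,\dots,s_H,a_H)$. Its indicators $\chi_h$ do not depend on the noise. Let
$$G(\zeta)=\sum_h\chi_h\big(2|l_h|-7b_h\big).$$
By (E.2), (G.2) and $e^2-1\le7$, we have $\mathbb E_he^{\chi_h(2|l_h|-7b_h)}\le1$. The stage-$h$ summand depends only on the noise of stages $h,\dots,H$. Integrating out the stages in the order $1,\dots,H$ gives $\mathbb Ee^{G(\zeta)}\le1$.

**Change of measure.** The trajectory law of $\pi^-$ does not depend on the noise of this sweep. Fubini's theorem thus gives $\mathbb E\big[\mathbb E_{\pi^-}e^G\big]\le1$. For each realization of the noise, Jensen's inequality gives the Donsker–Varadhan bound
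$$e^{2L-7B-\kappa}=\exp\mathbb E_\pi\Big[G-\sum_h\log\frac{\pi_h}{\pi_h^-}\Big]\le\mathbb E_\pi\Big[e^G\prod_h\frac{\pi_h^-}{\pi_h}\Big]=\mathbb E_{\pi^-}e^G .$$
This proves the first claim.

**Optimism.** For a fixed trajectory, (E.2) gives $\mathbb E_he^{(-l_h)_+}\le1+(e-1)/(2T)\le e^{1/T}$. Integrating out the stages as before yields $\mathbb E\exp\sum_h(-l_h)_+\le e^{1/K}$. Jensen's inequality and Fubini's theorem, now under $\pi^*$, prove the second claim. □

## F. Regret Bound

### F.1. Regret Decomposition

*Proof of Lemma 4.8.* By (3.2), $\log(\pi_h/\pi_h^-)=Q_h-V_h=r_h+l_h+\mathbb P_hV_{h+1}-V_h$. Telescoping along a trajectory of any policy $\pi'$ gives
$$\mathbb E_{\pi'}\sum_h\log\frac{\pi_h}{\pi_h^-}=\mathbb E_{s\sim\nu}\big[V_1^{\pi'}(s)-V_1(s)\big]+\mathbb E_{\pi'}\sum_hl_h .$$
The left side equals $\Psi(\pi^-)-\Psi(\pi)$ for $\pi'=\pi^*$, and it equals $\kappa$ for $\pi'=\pi$. Subtracting the two identities,
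$$\rho=\Psi(\pi^-)-\Psi(\pi)-\kappa+\mathbb E_\pi\sum_hl_h-\mathbb E_{\pi^*}\sum_hl_h .$$
Because $\pi^*$ is deterministic,
$$\mathbb E_\pi\big[(1-\chi_h)l_h\big]=\mathbb E_{\pi^*}\Big[l_h\prod_{i\le h}\pi_i(a_i\mid s_i)\Big]\le\mathbb E_{\pi^*}(l_h)_+ .$$
Hence $\mathbb E_\pi\sum_hl_h\le L+\mathbb E_{\pi^*}\sum_h(l_h)_+$. The identity $(l_h)_+-l_h=(-l_h)_+$ finishes the proof. □

### F.2. Regret Upper Bound

**Lemma F.1 (Summing the sweeps).** With probability at least $1-\delta/16$, if $\mathcal G$ holds then
$$\overline\rho+\overline L+\overline\kappa\le14\overline B+C(H\iota+\mathcal E/H).$$

*Proof.* Let $\Xi=\frac35F+\frac25(2L-7B-\kappa)$. Multiply the inequality of Lemma 4.8 by 3, add $L+\kappa$, and use $\rho\ge0$. For every sweep and every $\nu$, this gives
$$\rho+L+\kappa\le14B+3\big(\Psi(\pi^-)-\Psi(\pi)\big)+5\,\Xi .\tag{F.1}$$
For a sweep made in episode $k$, redefine $\Xi$ to be $0$ outside $\mathcal G^k$. This changes nothing on $\mathcal G$. By convexity and Lemma 4.9, $\mathbb E[e^\Xi\mid\mathcal H]\le e^{1/K}$ whenever $\nu$ is determined before the sweep.

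For a fixed $\nu$, the differences of $\Psi$ along a chain of sweeps started from the uniform policy sum to at most $H\log|\mathcal A|$.

*Schedules (I) and (III).* Let $\Xi_k$ be the average of $\Xi$ over $\mathcal P_k$, evaluated at $\nu_k$. All these sweeps are made after $\nu_k$ is chosen, so convexity gives $\mathbb E[e^{\Xi_k}\mid\mathcal F^k]\le e^{1/K}$. Hence $\mathbb Ee^{\sum_k\Xi_k}\le e$, and $\sum_k\Xi_k\le1+\iota$ with probability at least $1-\delta/16$.

Under (I), the differences of $\Psi$ contribute at most $H\log|\mathcal A|=\mathcal E/H$ to the pool sum. Under (III), they contribute at most $KH\log|\mathcal A|/N\le H$.

*Schedule (II).* Let $\Xi_j(s)$ belong to the sweep of episode $j$ and the point mass at $s$. Apply Markov's inequality and a union bound over $s\in\mathcal S_1$ and $1\le i\le k\le K$. With probability at least $1-\delta/16$, for all such $s,i,k$,
$$\sum_{j=i}^k\Xi_j(s)\le1+\log\frac{16K^2|\mathcal S_1|}\delta\le3\iota+\log|\mathcal S_1| .$$
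If $k$ is the $n$-th episode of its epoch, the last two terms of (F.1), averaged over $\mathcal P_k$ at $s_1^k$, are therefore at most
$$\frac{3H\log|\mathcal A|+15\iota+5\log|\mathcal S_1|}n .$$
Within an epoch, $\sum_n1/n\le1+\log K\le\iota$. Between the starts of consecutive epochs, $\sum_h\log\det\Sigma_h^k$ grows by at least $\log2$. By (E.1) there are at most $7dH\iota$ epochs, so the total is at most $C\mathcal E/H$. □

**Lemma F.2 (Variance after departure).** For every sweep and every $\nu$,
$$\mathbb E_\pi\sum_h\chi_h\mathbb V_h(V_{h+1}-V_{h+1}^*)\le2(\rho+L+\kappa),\qquad\mathbb E_\pi\sum_h\chi_h\mathbb V_hV_{h+1}^*\le2\,\mathbb E_\pi\chi_H .$$

*Proof.* Let $f_h:\mathcal S\to[-1,1]$ with $f_{H+1}=0$, and put
$$D_h(s)=f_h(s)-\sum_a\pi_h(a\mid s)\,\mathbb P_hf_{h+1}(s,a).$$
Then
$$\begin{aligned}
\mathbb E_\pi\sum_h\chi_h\mathbb V_hf_{h+1}&=\mathbb E_\pi\sum_h\chi_h\big[f_{h+1}(s_{h+1})^2-(\mathbb P_hf_{h+1})^2\big]\\
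&\le\mathbb E_\pi\sum_h\chi_{h-1}\big[f_h(s_h)^2-(\mathbb P_hf_{h+1})^2\big]\\
&\le2\,\mathbb E_\pi\sum_h\chi_{h-1}|D_h(s_h)| .
\end{aligned}\tag{F.2}$$
The first inequality shifts the index in the positive terms and uses $\chi_0=0$ and $\chi_h\ge\chi_{h-1}$. The second applies Jensen's inequality over $a_h$, which is allowed because $\chi_{h-1}$ is determined before $a_h$. It then uses $y^2-z^2\le2|y-z|$ on $[-1,1]$.

Take $f=V-V^*$, and write $\mathrm{KL}_h(s)=\mathrm{KL}\big(\pi_h(\cdot\mid s)\,\|\,\pi_h^-(\cdot\mid s)\big)$. By (3.2), $V_h(s)=\sum_a\pi_h(a\mid s)Q_h(s,a)-\mathrm{KL}_h(s)$. Hence
$$D_h(s)=\sum_a\pi_h(a\mid s)\,(l_h-\mathrm{gap}_h)(s,a)-\mathrm{KL}_h(s).$$
The first claim follows from (F.2), (A.1) and $\chi_{h-1}\le\chi_h\le1$.

Now take $f=V^*$. Then $D_h\ge0$, so the right side of (F.2) equals
$$2\,\mathbb E_\pi\sum_h\chi_{h-1}\big[V_h^*(s_h)-V_{h+1}^*(s_{h+1})\big].$$
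The sum is zero if $\chi_H=0$, and otherwise it telescopes to a number at most one. □

**Lemma F.3 (Sum of widths).** On $\mathcal G$,
$$\widehat B\le\sqrt2\,\Gamma\sum_h\sqrt{\mathcal V_h}+\Gamma\sqrt{2H\widehat Y}+4H\Gamma^2 .$$

*Proof.* Suppose the sweep played in episode $k$ was made in episode $i$. Under (I) and (III), $i=k$. Under (II), $\Sigma_h^i\preceq\Sigma_h^k$ and $\det\Sigma_h^k\le2\det\Sigma_h^i$. The eigenvalues of $(\Sigma_h^i)^{-1/2}\Sigma_h^k(\Sigma_h^i)^{-1/2}$ are then at least 1 and have product at most 2. In every case $\Sigma_h^k\preceq2\Sigma_h^i$, so
$$b_h^k\le\min\{1,(\Gamma/\beta)W_h^k\}.$$

Fix $h$ and let $q_k=\min\{1,(W_h^k/\sigma_h^k)^2\}$. We use the elliptical potential argument (Abbasi-Yadkori et al., 2011). The bound $\min\{1,y\}\le2\log(1+y)$, the determinant update in Section E.1, and (E.1) give
$$\sum_kq_k\le2\log\det\Sigma_h^{K+1}+2\log\det\Lambda_h^{K+1}\le16d\iota\le\beta^2 .$$

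If $q_k<1$, Lemma E.1 gives $(W_h^k)^2\le q_k(v_h^k+1/K)+3\beta q_kW_h^k$. Solving this quadratic inequality yields $W_h^k\le\sqrt{q_k(v_h^k+1/K)}+3\beta q_k$. Therefore
$$b_h^k\le(\Gamma/\beta)\sqrt{q_k(v_h^k+1/K)}+3\Gamma q_k .$$
This also holds if $q_k=1$, since $b_h^k\le1$. By Cauchy–Schwarz,
$$\sum_k\chi_h^kb_h^k\le\Gamma\Big(1+\sum_k\chi_h^kv_h^k\Big)^{1/2}+3\Gamma\beta^2\le\Gamma\Big(\sum_k\chi_h^kv_h^k\Big)^{1/2}+4\Gamma^2 .$$
Finally, use $\mathbb V_hV_{h+1}^k\le2\mathbb V_hV_{h+1}^*+2\mathbb V_h(V_{h+1}^k-V_{h+1}^*)$ and split the square root. Sum over $h$, applying Cauchy–Schwarz to the second part. □

### F.3. Proof of Theorem 4.1

Let $X=\overline\rho+\overline L+\overline\kappa$. It is finite, since each sweep has $\rho\le1$ and $L,\kappa\le H$. Let $P\le K$ be the pool sum of $\mathbb E_\pi\chi_H$.

Given $\mathcal F_+^k$, the trajectory of episode $k$ is generated by a uniformly chosen member of $\mathcal P_k$, started from $\nu_k$. The conditional means of the realized quantities are therefore the corresponding pool averages. Each episode contributes at most 1 to the regret, and at most $H$ to each of $\widehat B$, $\widehat Y$ and $\sum_h\mathcal V_h$. Four applications of Lemma G.1, together with Lemma F.2, give
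$$\mathrm{Regret}(T)\le2X+\iota,\qquad\overline B\le2\widehat B+2H\iota,\qquad\widehat Y\le4X+H\iota,\qquad\sum_h\mathcal V_h\le4P+H\iota .\tag{F.3}$$
We work on the event where (F.3), $\mathcal G$ and the conclusion of Lemma F.1 all hold. Its complement has probability at most $\delta/4+\delta/8+\delta/16<\delta$.

Lemmas F.1 and F.3, with the middle two inequalities of (F.3), give
$$X\le C\Big(\Gamma\sum_h\sqrt{\mathcal V_h}+\Gamma\sqrt{HX}+H\Gamma^2+\mathcal E/H\Big).$$
Since $C\Gamma\sqrt{HX}\le X/2+C^2H\Gamma^2/2$, we obtain
$$X\le C\Big(\Gamma\sum_h\sqrt{\mathcal V_h}+H\Gamma^2+\mathcal E/H\Big).\tag{F.4}$$
Returning to the original scale multiplies the regret and each $\sqrt{\mathcal V_h}$ by $H$. The first inequality of (F.3) then proves (4.1).

Next, (F.4), Cauchy–Schwarz and the last inequality of (F.3) give
$$X\le C\big(\Gamma\sqrt{HP}+H\Gamma^2+\mathcal E/H\big).\tag{F.5}$$
As $P\le K$, the regret on the original scale is at most $C(\Gamma H\sqrt T+\Gamma^2H^2+\mathcal E)$. It is also at most $T$, and $\min\{T,\Gamma^2H^2\}\le\Gamma H\sqrt T$. This proves (4.2). □

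### F.4. Proof of Corollary 4.2

Work on the event of Section F.3, and let $\Delta'=\Delta/H\le1$ be the rescaled margin. Fix a sweep in $\mathcal P_k$. Couple trajectories of $\pi$ and $\pi^*$, started from $\nu_k$, so that their states agree up to and including the stage of the first departure.

The probability of a first departure with gap below $\Delta'$ is at most $p_k(\Delta)$. By (A.1) and Markov's inequality, the probability of a first departure with gap at least $\Delta'$ is at most $\rho/\Delta'$. Taking pool sums gives
$$P\le\sum_kp_k(\Delta)+X/\Delta' .$$
Insert this in (F.5), and use $C\Gamma\sqrt{HX/\Delta'}\le X/2+C^2H\Gamma^2/(2\Delta')$. Then
$$X\le C\bigg(\frac{H\Gamma^2}{\Delta'}+\Gamma\Big(H\sum_kp_k(\Delta)\Big)^{1/2}+\frac{\mathcal E}H\bigg).$$
The first inequality of (F.3) and multiplication by $H$ complete the proof. □

## G. Auxiliary Lemmas

**Gaussian maxima.** For independent standard Gaussians $g_1,\dots,g_n$,
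$$\mathbb E\max_{j\le n}|g_j|\le\sqrt{2\log(2n)},\qquad\Pr\Big(\max_{j\le n}g_j<1\Big)=\Phi(1)^n\le e^{-n/6}.\tag{G.1}$$
The first bound follows by optimizing over $t>0$ in $\exp(t\,\mathbb E\max_j|g_j|)\le2ne^{t^2/2}$. The second uses $\Phi(1)<0.842<e^{-1/6}$.

**Bounded variables.** For a random variable $Y\in[0,1]$ and $t\in\mathbb R$, convexity gives
$$\mathbb Ee^{tY}\le1+(e^t-1)\mathbb EY\le\exp\big((e^t-1)\mathbb EY\big).\tag{G.2}$$

**Lemma G.1.** Let $(\mathcal H_k)$ be a filtration. For $k\le K$, let $Y_k\in[0,c]$ be $\mathcal H_{k+1}$-measurable, with $m_k=\mathbb E[Y_k\mid\mathcal H_k]$. Each of the following holds with probability at least $1-e^{-\iota}\ge1-\delta/16$:
$$\sum_kY_k\le2\sum_km_k+c\iota,\qquad\sum_km_k\le2\sum_kY_k+2c\iota .$$

*Proof.* Apply (G.2) conditionally to $Y_k/c$, with $t=1$ and with $t=-1$. Since $e-1\le2$ and $1-1/e\ge1/2$, both $\exp\big(\sum_k(Y_k-2m_k)/c\big)$ and $\exp\big(\sum_k(m_k/2-Y_k)/c\big)$ have expectation at most one. Markov's inequality gives the two bounds. □
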